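\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\rc}{\mathrm{c}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Proof of Interval Reachability for Neural Network Feedback Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jafarpour, Harapanahalli, and Coogan bound the reachable sets of a neural network feedback loop by integrating an interconnection-based or an interaction-based embedding system. We give a short proof of their main theorem that uses only the mean value theorem and Gr\"onwall's inequality. One estimate, obtained by clipping a moving box into another, yields both of its parts. First, each embedding system encloses the reachable set, for locally Lipschitz plants in the interconnection-based case and continuously differentiable plants in the interaction-based case. Second, for linear plants the interaction-based box is the smaller one, provided that the two systems share affine network bounds with bounded slopes, as in the original proof, or that they share a verifier and one of them is monotone and locally Lipschitz. Some such proviso is necessary: we give a three-state example in which the ordering fails when each system calls CROWN on its own box.
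\end{abstract}

\section{Introduction}

\paragraph*{Problem Description and Motivations}
One way to certify a plant driven by a neural network is to compute a moving box that contains all of its trajectories. In~\cite{JHC}, the $2n$ faces of the box are moved by a single differential equation, the embedding system. Its right-hand side combines bounds on the plant with bounds from a neural network verifier, in either an interconnection-based or an interaction-based way. The main theorem \cite[Theorem~4]{JHC} says that both constructions enclose the reachable set, and that for linear plants the second box lies inside the first.

The original proof has many stages. For the enclosure, it introduces an auxiliary minimal embedding system, shows that this system is monotone, uses the order-preserving property of monotone flows, and applies a comparison theorem. For the ordering, it computes both systems in closed form, splits their matrices into Metzler and non-Metzler parts, compares these parts, and applies the comparison theorem again. Our aim is to replace these stages by one elementary argument.

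\paragraph*{Literature Review}
Enclosing a trajectory by inequalities on the faces of a box goes back to M\"uller~\cite{Muller}, and comparison theorems for monotone systems to M\"uller and Kamke~\cite{Kamke}; see~\cite{Walter}. The classical proof of M\"uller's theorem clips the argument of the vector field to the box, solves the modified equation by an existence theorem, and identifies the solution by uniqueness. Scott and Barton~\cite{SB} developed such bounds for control systems, and it is noted in~\cite{JHC} that their theorem gives another route to the enclosure. Later extensions cover convex sets described by support functions~\cite{VHC}, polyhedra~\cite{HB}, and parametrized sets~\cite{HC}. The proof in~\cite{HC} constructs a barrier function and tracks several crossing times. These enclosure theorems compare a trajectory with a set, so the ordering of the two boxes calls for a further argument. Both~\cite{JHC} and its conference version~\cite{JHCconf} order embedding systems through monotone systems theory. Related comparisons for convex relaxations are due to Song and Khan; see the abstract~\cite{AIChE}.

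We borrow three ideas. Clipping comes from the proof of M\"uller's theorem. Estimating the distance to a set through a nearest point comes from the flow-invariance arguments of Bony and Brezis; see~\cite{Redheffer}. Optimizing a linear plant between the affine bounds of a network is the basis of ReachLP~\cite{Everett}. We also recall that the verifier CROWN~\cite{CROWN} can return worse bounds on a smaller box~\cite{BLS}, which is the effect behind our counterexample.

\paragraph*{Contributions}
The proof rests on two short propositions. Proposition~\ref{prop:tube} recognizes the interaction-based formula as the minimum and maximum of two affine maps over one polytope. This shows at once that the formula is sound and, for linear plants, that it is the tighter of the two. Proposition~\ref{prop:nest} clips one moving box into another and applies Gr\"onwall's inequality. With a point as the inner box it gives the enclosure, and with the interaction-based box it gives the ordering. The proof of Theorem~\ref{thm:main} needs no auxiliary system, existence theorem, barrier function, Metzler splitting, or result on monotone flows.

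The ordering needs a hypothesis that the statement in~\cite{JHC} leaves out. The proof there treats the affine network bounds as the same fixed matrices and vectors in both systems, whereas the statement lets each system compute them on its own box. Under the second reading the ordering is false (Example~\ref{ex:crown}). We prove it under the first reading, also allowing time-varying bounds with bounded slopes. We also prove it under the second reading when either system is monotone and locally Lipschitz. The enclosure needs neither hypothesis.

\section{Mathematical Preliminary and Notations}

Inequalities, maxima, and minima of vectors and matrices are taken entrywise, and $[M]^+=\max(M,0)$, $[M]^-=\min(M,0)$. A \emph{box} is a set $X=[\ul x,\ol x]$ with $\ul x\le\ol x$; points count as boxes. Choosing each coordinate according to the sign of its coefficient gives
\begin{equation}\label{eq:rule}
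\begin{aligned}
\max_{z\in X}Mz&=[M]^+\ol x+[M]^-\ul x,\\
\min_{z\in X}Mz&=[M]^+\ul x+[M]^-\ol x .
\end{aligned}
\end{equation}

To treat upper and lower faces together, we let $\nu$ range over the $2n$ vectors $\pm e_1,\dots,\pm e_n$ and put
\[
h_{e_i}(X)=\ol x_i,\qquad h_{-e_i}(X)=-\ul x_i .
\]
Thus $X\subseteq Y$ if and only if $h_\nu(X)\le h_\nu(Y)$ for all $\nu$. The $\nu$-\emph{face} of $X$ is the box $X_\nu=\{z\in X\mid \nu^\top z=h_\nu(X)\}$. We write
\[
Z\subseteq_\nu Y\quad\text{if}\quad Z\subseteq Y\ \text{ and }\ h_\nu(Z)=h_\nu(Y).
\]
In that case $Z_\nu\subseteq Y_\nu$. A family of functions $\E=(\E_\nu)$ on boxes is \emph{monotone} if $Z\subseteq_\nu Y$ implies $\E_\nu(Z)\le\E_\nu(Y)$. This is the notion of continuous-time monotonicity in the southeast order used in~\cite{JHC}. Lipschitz and absolute continuity refer to the distance $\dist(X,Z)=\max_\nu|h_\nu(X)-h_\nu(Z)|$.

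\section{Problem Statement}

A plant $\dot x=f(x,u,w)$ with state $x\in\R^n$ is controlled by a neural network $u=N(x)$, giving
\begin{equation}\label{eq:loop}
\dot x=g(x,w):=f(x,N(x),w).
\end{equation}
We assume that $f$ and $N$ are locally Lipschitz, which for $N$ follows from the slope-restricted activations of~\cite{JHC}. The initial state lies in a box $X_0$, and the disturbance is piecewise continuous with values in a box $W=[\ul w,\ol w]$. The set of states reachable at time $t$ is denoted by $\mathcal R(t)$.

For $\rc\in\{\con,\act\}$ and boxes $X\subseteq Y$, the next section defines a box $\F^\rc_Y(X)$ of velocities on $X$, built from network bounds valid on $Y$. The \emph{embedding system} moves each face at the largest outward velocity allowed on that face:
\begin{equation}\label{eq:emb}
\tfrac{d}{dt}h_\nu(X)=h_\nu\big(\F^\rc_X(X_\nu)\big)\quad\text{for all }\nu .
\end{equation}
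This is the system of \cite[Theorem~4]{JHC}.\footnote{Some endpoint pairs in the upper bounds of \cite[Theorems~2 and~4]{JHC} are printed in reverse order. Since inclusion functions are defined on ordered pairs, we read these as the corresponding boxes.} A \emph{trajectory} is an absolutely continuous curve of boxes that satisfies~\eqref{eq:emb} almost everywhere. Unless stated otherwise, the bounds entering $\F^\rc$ may be chosen arbitrarily at each time. The problem is to compare such trajectories with $\mathcal R(t)$ and with each other.

\section{Interval Analysis and Inclusion Functions}

Fix boxes $X\subseteq Y$. \emph{Affine bounds} on $Y$ are inequalities
\begin{equation}\label{eq:affine}
\ul Cz+\ul d\le N(z)\le\ol Cz+\ol d\qquad\text{for all }z\in Y .
\end{equation}

\subsection{Interconnection-based approach}

Let $\F^{\mathrm o}$ be an inclusion function for $f$, that is, a map that assigns to each box $P$ a box containing $f(P)$. Let $\sN_Y(X)$ be any box containing $N(X)$, and set
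\begin{equation}\label{eq:con}
\F^\con_Y(X)=\F^{\mathrm o}\big(X\times\sN_Y(X)\times W\big).
\end{equation}
Affine bounds provide the particular choice
\begin{equation}\label{eq:Nbox}
\sN_Y(X)=\Big[\min_{z\in X}\ul Cz+\ul d,\ \max_{z\in X}\ol Cz+\ol d\Big].
\end{equation}

\subsection{Interaction-based approach}

Here $f$ is continuously differentiable and~\eqref{eq:affine} holds. Take a box $U=[\ul u,\ol u]$ containing $N(X)$,\footnote{This containment is used implicitly in the proof of \cite[Theorem~3]{JHC}.} and matrices with $\ul J\le Df\le\ol J$ on $X\times U\times W$. Their column blocks are indexed by $x,u,w$. With the corner $p_0=(\ul x,\ul u,\ul w)$ and
\begin{align*}
\ul H&=\ul J_x+[\ul J_u]^+\ul C+[\ul J_u]^-\ol C,\\
\ol H&=\ol J_x+[\ol J_u]^+\ol C+[\ol J_u]^-\ul C,
\end{align*}
the endpoints of $\F^\act_Y(X)$ are
\begin{equation}\label{eq:act}
\begin{aligned}
\ul\F^\act&=f(p_0)-\ul J_x\ul x-\ul J_u\ul u+[\ul H]^+\ul x+[\ul H]^-\ol x\\
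&\quad+[\ul J_u]^+\ul d+[\ul J_u]^-\ol d+[\ul J_w]^-(\ol w-\ul w),\\
\ol\F^\act&=f(p_0)-\ol J_x\ul x-\ol J_u\ul u+[\ol H]^+\ol x+[\ol H]^-\ul x\\
&\quad+[\ol J_u]^+\ol d+[\ol J_u]^-\ul d+[\ol J_w]^+(\ol w-\ul w).
\end{aligned}
\end{equation}

As in \cite[Corollary~1]{JHC}, the \emph{linear case} means that $f=Ax+Bu+Dw$, that $\ul J=\ol J=[A\ B\ D]$, and that~\eqref{eq:con} uses~\eqref{eq:Nbox}. The first three terms in each formula of~\eqref{eq:act} then reduce to $D\ul w$, so~\eqref{eq:act} is affine in $(\ul x,\ol x)$.

\subsection{Soundness and comparison}

Both constructions can be understood through the polytope
\[
\Gamma_Y(X)=\left\{(z,u,w)\ \middle|\
\begin{gathered}z\in X,\quad w\in W,\\ \ul Cz+\ul d\le u\le\ol Cz+\ol d\end{gathered}\right\}.
\]

\begin{proposition}[Closed-loop inclusion functions]\label{prop:tube}
Let $X\subseteq Y$ be boxes.
\begin{enumerate}
\item\label{t1} For $\rc\in\{\con,\act\}$, we have $g(X\times W)\subseteq\F^\rc_Y(X)$.
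\item\label{t2} In the linear case, $\F^\act_Y(X)$ is the smallest box containing $f(\Gamma_Y(X))$. It lies in the box $\F^\con_Y(X)$ built from the same affine bounds.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\ul\ell(p)=f(p_0)+\ul J(p-p_0)$ and $\ol\ell(p)=f(p_0)+\ol J(p-p_0)$. For fixed $z\in X$, the variable $u$ in $\Gamma_Y(X)$ ranges over a box, which is nonempty because it contains $N(z)$. By~\eqref{eq:rule}, the maximum of $\ol J_xz+\ol J_uu$ over that box is $\ol Hz+[\ol J_u]^+\ol d+[\ol J_u]^-\ul d$. Applying~\eqref{eq:rule} to $z$ and $w$, and doing the same for the minimum, turns~\eqref{eq:act} into
\begin{equation}\label{eq:minmax}
\F^\act_Y(X)=\Big[\min_{\Gamma_Y(X)}\ul\ell,\ \max_{\Gamma_Y(X)}\ol\ell\Big].
\end{equation}

For part~\ref{t1}, let $p=(z,N(z),w)$ with $z\in X$ and $w\in W$. The case $\rc=\con$ holds because $p\in X\times\sN_Y(X)\times W$. For $\rc=\act$, the point $p$ lies in the box $X\times U\times W$, whose lowest corner is $p_0$. Hence $p-p_0\ge0$, and the mean value theorem in each component gives $\ul\ell(p)\le f(p)\le\ol\ell(p)$. Since $p\in\Gamma_Y(X)$, the claim follows from~\eqref{eq:minmax}.

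For part~\ref{t2}, we have $\ul\ell=\ol\ell=f$, so the first claim is~\eqref{eq:minmax}. The second follows because $\Gamma_Y(X)\subseteq X\times\sN_Y(X)\times W$, so that $\F^\con_Y(X)$ is also a box containing $f(\Gamma_Y(X))$.
\end{proof}

\section{Interval Reachability of Dynamical Systems}

The next proposition is the only statement about differential equations that we need. Its case of points is the Lipschitz form of M\"uller's theorem, and its case of boxes is a comparison principle of Kamke type. The same few lines prove both.

\begin{proposition}[Nested moving boxes]\label{prop:nest}
Let $\mathcal B$ be the set of all boxes, or the set of all points, in $\R^n$. Let $X(t)\in\mathcal B$ and $Y(t)$ be absolutely continuous curves of boxes on $[0,T]$ with $X(0)\subseteq Y(0)$. Let the functions $\E_\nu(t,\cdot):\mathcal B\to\R$ be Lipschitz on bounded sets, uniformly in $t$. Suppose that, for almost every $t$ and every $\nu$,
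\begin{align}
\tfrac{d}{dt}h_\nu(X(t))&\le\E_\nu(t,X(t)),\label{eq:inner}\\
\E_\nu(t,Z)&\le\tfrac{d}{dt}h_\nu(Y(t))\label{eq:outer}
\end{align}
for all $Z\in\mathcal B$ with $Z\subseteq_\nu Y(t)$. Then $X(t)\subseteq Y(t)$ on $[0,T]$.
\end{proposition}

\begin{proof}
Let $r_\nu=h_\nu(X)-h_\nu(Y)$ and $\delta=\max_\nu[r_\nu]^+$. Let $Z(t)\in\mathcal B$ be the image of $X(t)$ under the clipping map
\[
\pi_t(z)=\min\{\max\{z,\ul y(t)\},\ol y(t)\}.
\]
Clipping moves each coordinate of each endpoint of $X$ by at most $\delta$, so $\dist(X,Z)\le\delta$. A face that protrudes from $Y$ is sent into the corresponding face of $Y$, so $r_\nu>0$ implies $Z\subseteq_\nu Y$. The boxes $X(t)$ and $Z(t)$ stay in a bounded set, where the $\E_\nu$ have a common Lipschitz constant $L$. By~\eqref{eq:inner} and~\eqref{eq:outer}, at almost every time with $r_\nu>0$,
\begin{equation}\label{eq:key}
\dot r_\nu\le\E_\nu(t,X)-\E_\nu(t,Z)\le L\delta .
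\end{equation}
If $r_\nu(t)>0$, integrate~\eqref{eq:key} from the last zero of $r_\nu$ before $t$, which exists because $r_\nu(0)\le0$. Taking the maximum over $\nu$ gives $\delta(t)\le L\int_0^t\delta$ for every $t$. By Gr\"onwall's inequality, $\delta\equiv0$.
\end{proof}

\section{Interval Reachability of Learning-based Systems}

\subsection{Interval reachability of closed-loop systems}

\begin{theorem}[Enclosure and ordering]\label{thm:main}
Consider the closed loop~\eqref{eq:loop}, with $f$ locally Lipschitz, and continuously differentiable when $\rc=\act$. For $\rc\in\{\con,\act\}$, let $X^\rc$ be a trajectory of~\eqref{eq:emb} on $[0,T]$ starting from $X_0$. For every $t\in[0,T]$:
\begin{enumerate}
\item\label{m1} $\mathcal R(t)\subseteq X^\rc(t)$;
\item\label{m2} in the linear case, $X^\act(t)\subseteq X^\con(t)$, provided that either
\begin{itemize}
\item[(a)] at each time the two systems use the same affine bounds, and $\ul C,\ol C$ are bounded on $[0,T]$; or
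\item[(b)] both systems obtain their affine bounds from one function of the current box, and at least one of the resulting right-hand sides $\E^\act,\E^\con$ of~\eqref{eq:emb} is monotone and locally Lipschitz.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
Each claim is an instance of Proposition~\ref{prop:nest}.

For part~\ref{m1}, let $x(\cdot)$ be a solution of~\eqref{eq:loop} starting in $X_0$, with disturbance $w(\cdot)$. Take $\mathcal B$ to be the set of points, $X=\{x\}$, $Y=X^\rc$, and $\E_\nu(t,z)=\nu^\top g(z,w(t))$. Then~\eqref{eq:inner} is an equality. If $\{z\}\subseteq_\nu Y$, then $z\in Y_\nu$. Hence $g(z,w(t))\in\F^\rc_Y(Y_\nu)$ by Proposition~\ref{prop:tube}\ref{t1}, which gives~\eqref{eq:outer}.

For part~\ref{m2}, take $\mathcal B$ to be the set of boxes, $X=X^\act$, and $Y=X^\con$. Under~(a), let $\E_\nu(t,Z)=h_\nu(\F^\act_{Y(t)}(Z_\nu))$, given for every box $Z$ by formula~\eqref{eq:act} with the shared bounds at time $t$. This function is affine in the endpoints of $Z$ with bounded slopes, and~\eqref{eq:inner} is an equality. If $Z\subseteq_\nu Y$, then $\Gamma_Y(Z_\nu)\subseteq\Gamma_Y(Y_\nu)$, so Proposition~\ref{prop:tube}\ref{t2} yields
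\[
\F^\act_Y(Z_\nu)\subseteq\F^\act_Y(Y_\nu)\subseteq\F^\con_Y(Y_\nu).
\]
This gives~\eqref{eq:outer}.

Under~(b), let $\E$ be whichever of $\E^\act,\E^\con$ is monotone and locally Lipschitz. By Proposition~\ref{prop:tube}\ref{t2}, $\E^\act\le\E\le\E^\con$ on every box. The first inequality gives~\eqref{eq:inner}. The second, together with monotonicity, gives~\eqref{eq:outer}.
\end{proof}

\begin{remark}[Scope of the theorem]
\leavevmode
\begin{enumerate}
\item \textit{(Verifiers):} Part~\ref{m1} requires no continuity or monotonicity of the verifier, of $\F^{\mathrm o}$, or of the Jacobian bounds. Case~(a) with constant bounds is the setting of the proof in~\cite{JHC}. Case~(b) applies, for instance, if the affine bounds are locally Lipschitz in the box and $Z\subseteq Y$ implies $\Gamma_Z(Z)\subseteq\Gamma_Y(Y)$. Indeed, $\E^\act$ is then locally Lipschitz by~\eqref{eq:act} and monotone by Proposition~\ref{prop:tube}\ref{t2}.

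\item \textit{(The closed form for linear plants):} The expression for $\F^\con$ displayed in \cite[Corollary~1]{JHC} bounds $Az$, $Bu$, and $Dw$ separately over $\Gamma_Y(X)$ and adds the results. It can be tighter than~\eqref{eq:con}. It still contains $f(\Gamma_Y(X))$, which is all that our proofs need, so Theorem~\ref{thm:main} holds for it as well.

\item \textit{(Continuous plants):} Part~\ref{m1} remains true if $f$ is only continuous and the solutions of~\eqref{eq:loop} are unique. Here we use M\"uller's device. The field $g(\pi_t(z),w(t))$ is bounded, measurable in $t$, and continuous in $z$, so Carath\'eodory's theorem \cite[Ch.~2]{CL} provides a solution on $[0,T]$ from any point of $X_0$. For this field the difference in~\eqref{eq:key} is zero, and no Lipschitz constant is needed. The solution therefore stays in $X^\rc(t)$, where $\pi_t$ is the identity, and so it is the solution of~\eqref{eq:loop}.
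\end{enumerate}
\end{remark}

\subsection{The ordering needs a hypothesis}

\begin{example}[Separate calls to CROWN]\label{ex:crown}
Consider the linear plant and ReLU network
\begin{gather*}
\dot x_1=0,\qquad \dot x_2=x_1+u_1,\qquad \dot x_3=u_2,\\
N(x)=\big(1-3[x_1]^+,\ [x_2]^+\big),
\end{gather*}
with $X_0=[-2,1]\times\{0\}\times\{0\}$ and the minimal inclusion function as $\F^{\mathrm o}$. Each system calls CROWN~\cite{CROWN} on its own box. On an interval $[a,b]$ with $a<0<b$, CROWN uses
\[
\alpha s\le[s]^+\le\frac{b(s-a)}{b-a},\qquad
\alpha=\begin{cases}1&\text{if }b\ge-a,\\0&\text{otherwise.}\end{cases}
\]
The embedding systems can be solved one coordinate at a time.

The first side of both boxes remains $[-2,1]$, where the affine bounds are $-1-z_1\le N_1(z)\le1$. The interaction-based system bounds $z_1+u_1$ by $[-1,2]$, and the interconnection-based system bounds it by $[-2,1]+[-2,1]=[-4,2]$. The second sides are thus $[-t,2t]$ and $[-4t,2t]$, respectively.

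For $t>0$, CROWN selects $\alpha=1$ on $[-t,2t]$ and $\alpha=0$ on $[-4t,2t]$. The resulting ranges for $u_2$ are $[-t,2t]$ and $[0,2t]$. Integrating gives
\begin{align*}
X^\act(t)&=[-2,1]\times[-t,2t]\times[-t^2/2,\,t^2],\\
X^\con(t)&=[-2,1]\times[-4t,2t]\times[0,\,t^2].
\end{align*}
Both boxes contain $\mathcal R(t)$, but $X^\act(t)\not\subseteq X^\con(t)$ for every $t>0$. The same computation applies to the closed form in \cite[Corollary~1]{JHC}.
\end{example}

\section{Conclusions}

The enclosure and the ordering in the main theorem of~\cite{JHC} both follow from one optimization over a polytope and one clipping estimate. The enclosure holds for any valid network bounds. The ordering, for linear plants, holds under either hypothesis of Theorem~\ref{thm:main}\ref{m2}, and it can fail when the two systems call CROWN separately.

\end{document}
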